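# A Linear Program for Structured MAB Problems at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of queries needed to identify the best arm of a stochastic Multi-Armed Bandit (MAB) with known structure. As the failure probability $\delta$ tends to zero, this number is governed by the cost of verifying a candidate. We characterize it for every $\delta\le1/16$ by a linear program with one constraint per triple of instances. Every algorithm yields a feasible solution. Conversely, for a class of $m$ instances, every feasible solution yields an algorithm that matches it on all instances simultaneously up to a factor $O(\log m)$. This factor is independent of $\delta$, the number of arms and the noise, and no polynomial time computable bound improves on it unless P = NP. The result extends to unions of $m$ convex classes. As consequences we show that exploring and then verifying is a near-optimal strategy, and we obtain an optimal approximation ratio for active sequential testing.

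## 1 Introduction

In a stochastic MAB game a player repeatedly makes a query and sees a random outcome, whose distribution depends on the query and on an unknown instance $\mu$. In the pure exploration task the player must name the best arm, failing with probability at most $\delta$ and using few queries in expectation. The problem is *structured* when $\mu$ is known to belong to a given class.

Consider a laboratory choosing between two treatments. A direct comparison is noisy. One of many auxiliary assays would settle the matter quickly, but which one depends on the instance. At modest confidence the search for that assay is a waste, and at very high confidence it clearly pays. A theory of query complexity should say what happens in between.

Karnin [12] proposed to split the task in two. An exploration procedure finds a candidate arm and some advice, and a verification procedure uses the advice to confirm the candidate. The total cost is roughly $H_{\text{explore}}+H_{\text{verify}}\log(1/\delta)$. The advice and both procedures are designed by hand for each structure. This leaves open what the best possible cost is, which advice is worth its price, and whether anything is lost by splitting the task.

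Our answers come from one observation. An algorithm behaves in the same way on two instances $\mu,\mu'$ until it tells them apart. Hence the queries it makes on *both* must either distinguish them or already verify the answer. Let $N_a(\mu)$ be the expected number of times that query $a$ is made on $\mu$. For Bernoulli outcomes with means in $[1/4,3/4]$, the observation becomes

$$\sum_a \min\{N_a(\mu),N_a(\mu')\}\left((\mu_a-\mu'_a)^2+\frac{(\mu_a-\lambda_a)^2}{\log(1/\delta)}\right)=\Omega(1)$$

for every $\lambda$ whose best arm differs from that of $\mu$. Our main result, in Section 3, is that these constraints are the only obstruction, up to a logarithmic factor. We apply it to explore-verify algorithms (§4), active hypothesis testing (§5), and convex and parametric structures (§6). Table 1 compares the results with earlier ones.

**Related Works:** The case $\mu'=\mu$ of our constraint corresponds to the bound of Chernoff [3] and of Garivier and Kaufmann [10]. That bound is tight as $\delta\to0$, but not in general at fixed $\delta$ [2, 21]. Without noise, the case $\mu'=\lambda$ is the classical adversary method of query complexity [1, 13]. Section 4.1 shows that even together these two cases can be off by a factor $\Omega(\sqrt m)$.

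The closest general theory is that of the decision-estimation coefficient [6, 7]. It describes the worst case, and its upper bounds carry a factor $\log(m/\delta)$ that its lower bounds lack. Wagenmaker and Foster [22] study, for regret, the cost of learning the asymptotically optimal allocation. Our program also decides whether that allocation is worth learning.

Our upper bound uses several known ideas. Combining a one-round inequality with online estimation follows [7]. Tempered posteriors and decoupling come from the analysis of Thompson sampling [19, 23]. Paying only for the number of convex pieces follows [8, 14]. Skewed Hellinger divergences were used for binary testing with unequal errors in [16]. Work on specific problems is discussed in the relevant sections.

## 2 Formulation of Identification Problems

There is a finite set $\mathcal A$ of queries, such as arms, pairs of arms or edges, and a finite set of outcomes. An *instance* $\mu$ specifies an outcome distribution $\mu_a$ for each query, and a best arm $x^*(\mu)$. We assume no relation between the two, so any identification task with a unique answer is included. The structure is a set $\mathcal M$ of instances in which at least two best arms occur. Let
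$$\mathrm{Alt}(\mu)=\{\lambda\in\mathcal M: x^*(\lambda)\ne x^*(\mu)\}.$$
When $\mathcal M$ is finite, our proofs also apply to continuous outcomes, with integrals of densities in place of sums.

An algorithm is *$\delta$-correct* if on every instance it outputs a wrong arm with probability at most $\delta$. A *target* is a function $T:\mathcal M\to[1,\infty)$. An algorithm *achieves* $T$ if its expected number of queries on each $\mu$ is at most $T(\mu)$. Since speed on one instance can be traded for speed on another, our goal is to describe all achievable targets.

For $0<s\le1/2$ define
$$h_s(P,Q)=1-\sum_y P(y)^{1-s}Q(y)^s\in[0,1].$$
Then $h=h_{1/2}$ is the squared Hellinger distance. We call the noise *regular* if all outcomes are Bernoulli with means in $[1/4,3/4]$. In that case $h_s$ is $\Theta(s)$ times the squared difference of the means. Lemma 12 in Appendix A collects the facts we need about $h_s$.

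## 3 Characterizing the Query Complexity with a Linear Program

Fix $0<\delta\le1/16$ and set $s=1/\log_2(1/\delta)$.

**Definition 1.** *A* plan *assigns to each instance a vector $N(\mu)\in\mathbb R_{\ge0}^{\mathcal A}$, of size $|N(\mu)|=\sum_aN_a(\mu)$. It is* $\delta$-feasible on $S\subseteq\mathcal M$ *if for all $\mu,\mu'\in S$ and all $\lambda\in\mathrm{Alt}(\mu)$,*

$$\sum_a\min\{N_a(\mu),N_a(\mu')\}\,\big(h(\mu_a,\mu'_a)+h_s(\mu_a,\lambda_a)\big)\ge1. \tag{1}$$

*It is* $\delta$-feasible *if this holds for $S=\mathcal M$.*

Replacing each minimum by a variable bounded by both of its arguments makes (1) linear. Taking $\mu'=\mu$ shows that $|N(\mu)|\ge1$ on $S$.

**Definition 2.** *A* cell *is a convex set of instances with a common best arm. A target $T$* has $m$ cells *if $\mathcal M$ and each of the sets $\{\mu:T(\mu)\le2^j\}$, $j=0,1,\dots$, is a union of at most $m$ cells. The* rank *$r(\mu)$ is the number of distinct values of $\lceil\log_2T\rceil$ that do not exceed its value at $\mu$.*

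Always $r(\mu)\le2+\log_2T(\mu)$. If $|\mathcal M|=m$, then every target has $m$ cells and $r(\mu)\le m$.

Algorithm 1 turns a plan into a test for a finite class. We write $\mathcal L_t(\nu)=\prod_{i\le t}\nu_{a_i}(y_i)$ for the likelihood of the first $t$ outcomes under $\nu$.

> **Algorithm 1** Sampling from a Plan
>
> **Input:** a class $\mathcal M$ of size $M$, a subset $S$, a plan of size at most $B$ on $S$, parameters $\kappa,\epsilon\in(0,1)$.
>
> 1. Set $n=\lceil B\,(16\ln(M/\kappa)+2s\ln(M/\epsilon))\rceil$.
> 2. For $t=0,\dots,n-1$:
>    - If $\mathcal L_t$ vanishes on $S$, output 'fail'.
>    - Draw $\nu\in S$ with probability $q_t(\nu)\propto\sqrt{\mathcal L_t(\nu)}$.
>    - Make a query drawn from $N(\nu)/|N(\nu)|$.
> 3. Let $\hat\nu$ maximize $\mathcal L_n$ over $\mathcal M$. Output $x^*(\hat\nu)$ if $\mathcal L_n(\lambda)<(\epsilon/M)\,\mathcal L_n(\hat\nu)$ for all $\lambda\in\mathrm{Alt}(\hat\nu)$. Otherwise output 'fail'.

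**Theorem 3.** *Let $T$ be a target.*

*(a) If a $\delta$-correct algorithm achieves $T$, then there is a $\delta$-feasible plan with $|N(\mu)|\le150\,T(\mu)$ for all $\mu$.*

*(b) Suppose that $T$ has $m$ cells and that some $\delta$-feasible plan has $|N(\mu)|\le T(\mu)$ for all $\mu$. Then for every $k\ge1$ there is a $\delta^k$-correct algorithm that achieves*
$$O\big(k+\log m+\log r(\mu)\big)\cdot T(\mu).$$

*The constants are universal. In particular, if $|\mathcal M|=m$, the achievable targets and the sizes of feasible plans agree up to a factor $O(\log m)$.*

For the worst case, let $Q(\delta)$ be the infimum of the constant targets achieved by $\delta$-correct algorithms. Let $\Lambda(\delta)$ be the infimum of $\sup_\mu|N(\mu)|$ over $\delta$-feasible plans.

**Corollary 4.** *If $\mathcal M$ is a union of $m$ cells, then*
$$\Lambda(\delta)/150\le Q(\delta)\le O(\log m)\,\Lambda(\delta).$$
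*If moreover $\Lambda(\delta')\le H_{\text{explore}}+H_{\text{verify}}\log(1/\delta')$ for all $\delta'\le1/16$, then*
$$Q(\delta)=O\big(H_{\text{explore}}\log m+H_{\text{verify}}\log(m/\delta)\big).$$

The first claim is Theorem 3 with a constant target and $k=1$. For the second, take $k=\log_2m$ and use the plan for $\delta'=\min\{1/16,\delta^{1/k}\}$. Thus when $\delta\le1/m$, the verification term loses only a constant factor.

We precede the proof by two lemmas. The first explains why triples suffice. Whatever the current belief $q$, its average plan either exposes an error in $q$ or collects evidence against every alternative.

**Lemma 5.** *Let $N$ be $\delta$-feasible on $S$, let $q$ be a finitely supported distribution on $S$, and let $\bar N=\mathbb E_{\nu\sim q}N(\nu)$. For every $\mu\in\mathcal M$ and $\lambda\in\mathrm{Alt}(\mu)$,*
$$\sum_a\bar N_a\Big(8\,\mathbb E_{\nu\sim q}\,h(\mu_a,\nu_a)+2\,h_s(\mu_a,\lambda_a)\Big)\ge1.$$

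*Proof.* Draw $\nu,\nu'$ independently from $q$. Since $\mu$ and $\lambda$ have different best arms, at least one of them lies in $\mathrm{Alt}(\nu)$. Call it $\sigma$. In either case, items 1 and 2 of Lemma 12 give
$$h(\nu_a,\nu'_a)\le2h(\mu_a,\nu_a)+2h(\mu_a,\nu'_a),\qquad h_s(\nu_a,\sigma_a)\le2h_s(\mu_a,\lambda_a)+4h(\mu_a,\nu_a).$$
Insert these in (1) for the triple $(\nu,\nu',\sigma)$, and in each term bound the minimum by one of its arguments:
$$1\le\sum_a\Big(6N_a(\nu')\,h(\mu_a,\nu_a)+2N_a(\nu)\,h(\mu_a,\nu'_a)+2N_a(\nu)\,h_s(\mu_a,\lambda_a)\Big).$$
The two factors of each product are independent, so taking expectations proves the claim. □

**Lemma 6.** *Let $\mathcal M$ and $S\subseteq\mathcal M$ each be a union of at most $m$ cells. Let $N$ be $\delta$-feasible on $S$, with size at most $B$ there. For any $\kappa,\epsilon\in(0,1)$ there is a procedure that makes $O(B(\ln(m/\kappa)+s\ln(1/\epsilon)))$ queries, outputs an arm or 'fail', and has the following guarantees.*

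1. *On every instance it outputs a wrong arm with probability at most $\epsilon$.*
2. *On every instance of $S$ it outputs the best arm with probability at least $1-2\kappa$.*

*Proof.* We analyze Algorithm 1 on a class of $M$ instances. Appendix A.2 reduces the general case to this analysis with $M\le2m$.

Suppose the instance is $\lambda$. A wrong output requires $\mathcal L_n(\nu)/\mathcal L_n(\lambda)>M/\epsilon$ for some $\nu$. Each ratio has expectation at most 1, so item 1 follows from Markov's inequality and a union bound.

Now suppose the instance is $\mu\in S$. Let $w_t$ be the distribution of query $t+1$ given the history, and define
$$e_t=\sum_aw_t(a)\,\mathbb E_{\nu\sim q_t}h(\mu_a,\nu_a),\qquad g_t(\lambda)=\sum_aw_t(a)\,h_s(\mu_a,\lambda_a).$$
We have $w_t\ge\mathbb E_{\nu\sim q_t}N(\nu)/B$ coordinatewise. By Lemma 5,
$$8e_t+2g_t(\lambda)\ge1/B\qquad\text{for all }\lambda\in\mathrm{Alt}(\mu). \tag{2}$$

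Consider
$$U_t=\sum_{\nu\in S}\sqrt{\mathcal L_t(\nu)/\mathcal L_t(\mu)},\qquad V_t(\lambda)=\big(\mathcal L_t(\lambda)/\mathcal L_t(\mu)\big)^s.$$
Given the history, $U_{t+1}$ has expectation $(1-e_t)U_t$, and $V_{t+1}(\lambda)$ has expectation $(1-g_t(\lambda))V_t(\lambda)$. Hence $U_t\exp(\sum_{i<t}e_i)$ and $V_t(\lambda)\exp(\sum_{i<t}g_i(\lambda))$ are nonnegative supermartingales. Also $U_0\le M$ and $V_0(\lambda)=1$, and $U_n\ge1$ because $\mu\in S$.

Put $A=\ln(M/\kappa)$. By Markov's inequality and a union bound, with probability at least $1-2\kappa$,
$$\sum_{t<n}e_t\le A\qquad\text{and}\qquad\ln V_n(\lambda)\le A-\sum_{t<n}g_t(\lambda)\quad\text{for all }\lambda\in\mathrm{Alt}(\mu).$$
On this event, summing (2) and using $n\ge16AB$ gives
$$\sum_{t<n}g_t(\lambda)\ge\frac n{2B}-4A\ge\frac n{4B}. \tag{3}$$
The first of these inequalities implies $\ln V_n(\lambda)\le5A-n/(2B)<s\ln(\epsilon/M)$. So $\mathcal L_n(\lambda)<(\epsilon/M)\mathcal L_n(\mu)$ for all $\lambda\in\mathrm{Alt}(\mu)$. Therefore $\hat\nu$ has the same best arm as $\mu$, and step 3 outputs it. □

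*Proof of Theorem 3.* **(a)** Let $n_a(\mu)$ be the expected number of times the algorithm makes query $a$ on $\mu$. We show that $N_a(\mu)=150\,n_a(\mu)$ is feasible. Fix $\mu,\mu'$ and $\lambda\in\mathrm{Alt}(\mu)$, and run the algorithm on $\mu$. We include its random seed in the history, and write $\tau$ for its number of queries, which is almost surely finite.

Let $R^\nu_t=\mathcal L_t(\nu)/\mathcal L_t(\mu)$. For an event $E\subseteq\{\tau\ge t\}$ determined by the history at time $t$,
$$\mathbb E_\mu[R_t^\nu\mathbf 1_E]\le\Pr\nolimits_\nu[E]. \tag{4}$$
Say that an *exit* occurs at time $t\le\tau$ if $R_t^{\mu'}\notin[1/4,4]$ or $R_t^\lambda\notin[2\delta,1/\delta]$. Let $\rho$ be the time of the first exit, or $\tau$ if there is none. Let $\tilde n_a$ be the expected number of times query $a$ is made up to time $\rho$.

*Queries made before an exit are common to $\mu$ and $\mu'$.* Clearly $\tilde n_a\le n_a(\mu)$. Since $R_t^{\mu'}\ge1/4$ for $t<\rho$, (4) gives
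$$\tilde n_a=\sum_{t\ge0}\Pr\nolimits_\mu[t<\rho,\ a_{t+1}=a]\le4\sum_{t\ge0}\Pr\nolimits_{\mu'}[t<\tau,\ a_{t+1}=a]=4n_a(\mu').$$

*An exit is likely.* If there is no exit, then either the output is wrong, or it is $x^*(\mu)$ and $R_\tau^\lambda\ge2\delta$. The first event has probability at most $\delta$. By (4), the second has probability at most $\Pr_\lambda[\text{output }x^*(\mu)]/(2\delta)\le1/2$. So an exit occurs with probability at least $7/16$.

*An exit requires information.* For $0<\alpha\le1/2$ let $\phi_\alpha(x)=1-\alpha+\alpha x-x^\alpha$. This function is convex, nonnegative and zero at 1. Let $(\nu,\alpha)$ be either $(\mu',1/2)$ or $(\lambda,s)$. As $\delta^{-s}=2$, in both cases $(R_t^\nu)^\alpha\le2$ for $t<\rho$.

Given the history, with next query $a$, the expectation of $R^\nu_{t+1}$ is at most $R^\nu_t$. That of $(R^\nu_{t+1})^\alpha$ equals $(R^\nu_t)^\alpha(1-h_\alpha(\mu_a,\nu_a))$. So for $t<\rho$ the expected increment of $\phi_\alpha(R_t^\nu)$ is at most $2h_\alpha(\mu_a,\nu_a)$. Summing and applying Fatou's lemma,
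$$\mathbb E_\mu\,\phi_\alpha(R_\rho^\nu)\le2\sum_a\tilde n_a\,h_\alpha(\mu_a,\nu_a).$$
Outside $[1/4,4]$ we have $\phi_{1/2}(x)=(1-\sqrt x)^2/2\ge1/8$. Outside $[2\delta,1/\delta]$ we have $\phi_s\ge1/8$, because $s\le1/4$ implies
$$\phi_s(2\delta)\ge1-s-2^{s-1}>1/8,\qquad\phi_s(1/\delta)=s2^{1/s}-1-s>1/8.$$

Combining the three steps,
$$\frac7{16}\le8\,\mathbb E_\mu\big[\phi_{1/2}(R_\rho^{\mu'})+\phi_s(R_\rho^\lambda)\big]\le64\sum_a\min\{n_a(\mu),n_a(\mu')\}\big(h(\mu_a,\mu'_a)+h_s(\mu_a,\lambda_a)\big).$$
Since $64\cdot16/7<150$, this proves (a).

**(b)** Let $j_1<j_2<\cdots$ be the values taken by $\lceil\log_2T\rceil$. Set
$$p_j=\sum_i\frac{2^{-|j-j_i|}}{6i^2},\qquad\text{so that}\quad\sum_{j\ge0}p_j<1.$$
In round $j=0,1,\dots$, run the procedure of Lemma 6 on fresh queries with
$$S=\{T\le2^j\},\qquad B=2^j,\qquad\kappa=1/16,\qquad\epsilon=\delta^kp_j.$$
Skip the round if $S$ is empty, and return the first arm that is output. By a union bound this algorithm is $\delta^k$-correct.

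Fix $\mu$ and let $J=\lceil\log_2T(\mu)\rceil$. We have $\ln(1/p_j)\le\ln(6r(\mu)^2)+|j-J|$ and $s\ln(1/\delta^k)=k\ln2$. So round $j$ costs
$$O\big(2^j(k+\log m+\log r(\mu)+|j-J|)\big).$$
Each round $j\ge J$ outputs an arm with probability at least $7/8$, so round $j\ge J$ is reached with probability at most $8^{J-j}$. Summing over $j$ and using $2^J\le2T(\mu)$ completes the proof. □

| Task | cite | existing result | our result |
|---|---|---|---|
| Instance-wise complexity | [3, 10] | tight as $\delta\to0$ | tight up to $O(\log m)$ at every $\delta$ |
| Worst-case complexity | [6, 7] | gap involving $\log(m/\delta)$ | gap $O(\log m)$ |
| Explore-verify | [12] | designed per problem | always within $O(\log m)$, for regular noise |
| Efficient policies | [9] | ratio $O(\gamma^{-1}\log(m/\delta)\log m)$ | ratio $O(\log m)$ |

Table 1: Results for a class of $m$ instances. The separation parameter $\gamma$ is defined in Section 5.

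## 4 Application to Explore-Verify Algorithms

Theorem 3 of [12] builds a high confidence algorithm from two procedures, *FindBestArm* and *VerifyBestArm*. We prove a converse. If any algorithm reaches confidence $1-\delta$ with $B$ queries, then one can find advice whose verification rate is $H_{\text{verify}}=O(B/\log(1/\delta))$. The advice always has the same form, namely a candidate and one distribution over queries.

**Theorem 7.** *Let $\mathcal M$ consist of $m$ instances with regular noise. Suppose that a $\delta$-correct algorithm achieves $T$, and that $S=\{T\le B\}$ is nonempty. There are two procedures with the following guarantees, for all $\kappa,\delta'\in(0,1/2)$.*

1. FindBestArm *makes $O(B\log(m/\kappa))$ queries and outputs a candidate with a distribution over queries. On each instance of $S$ this advice is accurate with probability at least $1-2\kappa$.*
2. VerifyBestArm *makes $O\big(\frac{B}{\log(1/\delta)}\log(m/\delta')\big)$ non-adaptive queries. On every instance and for every advice, it accepts a wrong candidate with probability at most $\delta'$. It accepts accurate advice with probability at least $1-\delta'$.*

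Accuracy is defined in Appendix B.1, which contains the proof. Alternating the two procedures as in [12], with constant $\kappa$, costs $O(B\log m)$ expected queries on $S$. So splitting the task loses at most a logarithmic factor.

### 4.1 The Need for Three Instances

One might hope that the optimal cost is the cost at constant confidence plus the cost of the cheapest verification. Saad, Thuot and Verzelen [20] show that in dueling bandits there is a trade-off between locating a good certificate and checking it. The following version of the laboratory example shows how (1) detects such trade-offs.

There are two contenders and an even number $m$ of side arms, half of them assigned to each contender. In instance $\mu^i$, side arm $i$ has mean $3/8$ and the other side arms have mean $1/4$. The contender of $i$ has mean $1/2+\Delta$, where $0<\Delta\le1/4$, and the other contender has mean $1/2$. Rewards are Bernoulli.

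Comparing the contenders solves this problem at constant confidence with $O(\Delta^{-2})$ queries. Querying arm $i$ verifies $\mu^i$ with $O(\log(1/\delta))$ queries. The sum of these two allocations satisfies (1) whenever $\mu'=\mu$ or $\mu'\in\mathrm{Alt}(\mu)$.

**Proposition 8.** *For this class, $Q(\delta)=\Omega(\min\{m,\ \Delta^{-2}\log(1/\delta)\})$.*

For $\log(1/\delta)=\Delta^{-2}=\sqrt m$, the constraints on pairs thus give only $O(\sqrt m)$, while the true cost is $\Omega(m)$. The proof is in Appendix B.2.

## 5 Application to Active Hypothesis Testing

In Chernoff's problem [3] the class is given as an explicit table, and we wish to compute a good policy. Without noise, $O(\log m)$-approximations are known [4, 11]. With noise, Gan, Jia and Li [9] obtain the ratio $O(\gamma^{-1}\log(m/\delta)\log m)$ for identifying the instance, where $\gamma$ is the smallest nonzero KL divergence between two instances on a query. Price and Zhou [17] give a related competitive guarantee for active learning. Theorem 3 removes the dependence on both $\gamma$ and $\delta$.

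**Theorem 9.** *Let $|\mathcal M|=m$, and let the objective be either the worst-case expected number of queries or its average under a given prior.*

1. *Solving one linear program of size polynomial in $m$ and $|\mathcal A|$ gives a $\delta$-correct policy within a factor $O(\log m)$ of optimal. The policy uses polynomially many arithmetic operations per query.*
2. *For some $c>0$ it is NP-hard, given the class and $\delta$, to approximate the optimum within a factor $c\log m$.*
3. *For every $\delta\le1/16$ there are arbitrarily large classes with $Q(\delta)=\Omega(\log m)\,\Lambda(\delta)$.*

The proof is in Appendix C.

## 6 Application to Convex and Parametric Structures

Consider linear bandits, graphical bandits, Condorcet dueling bandits, or unimodal bandits on a tree, with $K$ arms and two-valued outcomes. In each of these problems the instances with a given best arm form a cell. A target therefore has $K$ cells whenever its sublevel sets are convex within each of them. Examples are constants and, writing $\Delta_x$ for the gap of arm $x$, multiples of $\Delta_{\min}^{-2}$ and of $\sum_{x\ne x^*}\Delta_x^{-2}$. For all such targets Theorem 3 is tight up to $O(\log K+\log\log(4T))$, whatever the dimension of the class.

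Proving an upper bound now amounts to checking (1). We illustrate this on dueling bandits, where $x$ beats $y$ with probability $(1+p_{xy})/2$ and the Condorcet winner has $p_{x^*y}>0$ for all $y\ne x^*$. Let $H_{\rm cw}=\sum_{y\ne x^*}p_{x^*y}^{-2}$. Up to logarithmic factors, the following bound is known from dedicated algorithms [15, 20]. Here it follows from a short calculation.

**Theorem 10.** *There is a $\delta$-correct algorithm that finds the Condorcet winner with $O\big(H_{\rm cw}(\log(K/\delta)+\log\log(4H_{\rm cw}))\big)$ expected queries.*

The doubly logarithmic term is needed already for $K=2$ [5]. Hence the term $\log r(\mu)$ cannot be dropped from Theorem 3.

Classes without convexity can be handled by covering them. Together with Theorem 3(a), the next result characterizes their achievable targets up to the metric entropy.

**Theorem 11.** *Let the noise be regular, with $K$ possible best arms. Suppose that for some $d\ge1$ and every $\eta\in(0,1]$, the class is a union of at most $(2/\eta)^d$ sets, within each of which every mean varies by at most $\eta$. Then a $\delta$-feasible plan of size at most $T$ yields a $\delta$-correct algorithm that achieves $O\big((d\log(2T)+\log K)\,T\big)$.*

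Both proofs are in Appendix D.

## 7 Conclusions

The query complexity of structured best arm identification is determined by constraints on triples of instances, up to a logarithm of the size of the class. This holds instance by instance and at every confidence level. The solution of the program also specifies which advice to look for.

Three limitations remain. We assume a unique correct answer. For general cells, the algorithm comes from a minimax argument and need not be efficient. Finally, part (b) of Theorem 3 is weak when the natural cover has exponentially many cells, as for Copeland bandits, although part (a) still applies there.

# Supplementary Material

## A Auxiliary Results

### A.1 Inequalities for the Divergences

**Lemma 12.** *For all distributions $P,P',P'',Q$ and all $0<s\le1/2$:*

1. $h(P',P'')\le2h(P,P')+2h(P,P'')$.
2. $h_s(P',Q)\le2h_s(P,Q)+4h(P,P')$.
3. $h_s(P,Q)\ge2s\,h(P,Q)\ge s\,\mathrm{TV}(P,Q)^2$, *where* TV *is the total variation distance.*
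4. *If $P,Q$ are Bernoulli with means $p,q\in[1/4,3/4]$, then $h_s(P,Q)=\Theta(s(p-q)^2)$, with universal constants.*

*Proof.* Item 1 follows from $2h(P,Q)=\|\sqrt P-\sqrt Q\|_2^2$.

For item 2, fix $q\ge0$ and define, for real $u$,
$$F(u)=(1-s)u^2+sq-|u|^{2-2s}q^s.$$
By the AM-GM inequality, $F\ge0$. Since $2-2s\ge1$, the function $F(u)-u^2$ is concave. Hence
$$F(v)\le F(v)+F(2u-v)\le2F(u)+2(u-v)^2.$$
Set $u=\sqrt{P(y)}$, $v=\sqrt{P'(y)}$ and $q=Q(y)$, and sum over $y$.

For item 3, Hölder's inequality gives
$$1-h_s=\sum_y P(y)^{1-2s}\big(\sqrt{P(y)Q(y)}\big)^{2s}\le(1-h)^{2s}\le1-2sh.$$
The bound $\mathrm{TV}^2\le2h$ follows from Cauchy-Schwarz.

For item 4, write $h_s(P,Q)=\sum_yP(y)\,\phi_s(Q(y)/P(y))$ with $\phi_s(x)=1-s+sx-x^s$. We have $\phi_s(1)=\phi_s'(1)=0$, and $\phi_s''(x)=s(1-s)x^{s-2}=\Theta(s)$ on $[1/3,3]$. □

### A.2 From Finite Classes to Cells

We complete the proof of Lemma 6. A *moving instance* in a cell is a map from histories of queries and outcomes to that cell. Under a moving instance $\nu$, the outcome of query $t+1$ is drawn from the instance $\nu^t$ assigned to the current history. Its best arm is that of the cell, and its likelihood is $\mathcal L_t(\nu)=\prod_{i\le t}\nu^{i-1}_{a_i}(y_i)$.

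Algorithm 1 can be run on a finite list of moving instances in cells of $\mathcal M$ or of $S$. Those in cells of $S$ play the role of $S$, and $N(\nu^t)$ replaces $N(\nu)$. The analysis in Section 3 is unchanged. Indeed, it uses only one-step conditional expectations and Lemma 5, and we apply both to the current instances.

Let $n$ be as in Algorithm 1 with $M=2m$, and consider a zero-sum game. The player picks a deterministic procedure that makes at most $n$ queries and outputs 'fail' or one of the at most $m$ possible best arms. There are finitely many such procedures. The opponent has two kinds of moves:

- an instance $\mu\in S$, with loss $\Pr_\mu[\text{output}\ne x^*(\mu)]/(2\kappa)$;
- an instance $\lambda\in\mathcal M$, with loss $\Pr_\lambda[\text{output is a wrong arm}]/\epsilon$.

Fix a finitely supported mixed strategy of the opponent. Assign each move of the first kind to a cell of $S$ containing it, and each move of the second kind to a cell of $\mathcal M$ containing it. This gives at most $2m$ groups, each with a conditional prior.

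For each group, map a history to the posterior mean of the instance, or to any point of the cell if the history has likelihood zero. By convexity this is a moving instance in the cell. Its likelihood telescopes to the prior average of the likelihoods in the group. So any procedure has the same output distribution on it as on a random member of the group.

Algorithm 1, run on these moving instances, therefore has expected loss at most 1. By von Neumann's minimax theorem, for every finite set of moves some mixed strategy of the player has loss at most 1 against all of them. The player's mixed strategies form a compact simplex, and each move imposes a closed condition. Hence one mixed strategy has loss at most 1 against every move. This is the required procedure. □

## B Explore-Verify Algorithms

### B.1 Proof of Theorem 7

*Exploration.* Theorem 3(a) gives a feasible plan of size at most $150B$ on $S$. Run Algorithm 1 with this plan and $\epsilon=1/2$. Return its output $\hat x$ together with $\bar w=\frac1n\sum_{t<n}w_t$, or arbitrary advice if it fails.

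Let $\mu\in S$. By Lemma 6 and (3), with probability at least $1-2\kappa$ we have $\hat x=x^*(\mu)$ and $\sum_a\bar w(a)h_s(\mu_a,\lambda_a)\ge1/(600B)$ for all $\lambda\in\mathrm{Alt}(\mu)$. By item 4 of Lemma 12, for a universal $c>0$ this implies
$$\hat x=x^*(\mu)\qquad\text{and}\qquad\sum_a\bar w(a)\,h(\mu_a,\lambda_a)\ge\beta:=\frac c{sB}\quad\text{for all }\lambda\in\mathrm{Alt}(\mu).$$
We call advice with these two properties *accurate*. Since accurate advice exists and $h\le1$, we have $\beta\le1$.

*Verification.* Make $n'=\lceil2\ln(m/\delta')/\beta\rceil$ independent queries from $\bar w$. Accept if step 3 of Algorithm 1, applied to these outcomes with $\epsilon=\delta'$, outputs $\hat x$. As in item 1 of Lemma 6, a wrong candidate is accepted with probability at most $\delta'$.

If the advice is accurate, then for each $\lambda\in\mathrm{Alt}(\mu)$,
$$\mathbb E_\mu\sqrt{\mathcal L_{n'}(\lambda)/\mathcal L_{n'}(\mu)}\le(1-\beta)^{n'}\le(\delta'/m)^2.$$
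So this likelihood ratio is at least $\delta'/m$ with probability at most $(\delta'/m)^{3/2}$. By a union bound, the candidate is accepted with probability at least $1-\delta'$. □

### B.2 Proof of Proposition 8

Let $N$ be a feasible plan of size at most $B$. Draw side arms $i,j$ of the first contender and $l$ of the second, uniformly and independently. The instances $\mu^i,\mu^j$ can differ only on arms $i$ and $j$. The instances $\mu^i,\mu^l$ differ on arms $i$ and $l$, and by $\Delta$ on the contenders. Since $h,h_s\le1$, constraint (1) for $(\mu^i,\mu^j,\mu^l)$ gives
$$1\le2N_i(\mu^j)+N_j(\mu^i)+N_l(\mu^i)+O(s\Delta^2)B.$$
Taking expectations, $1\le(8/m+O(s\Delta^2))B$. The claim follows from Theorem 3(a). □

## C Active Hypothesis Testing

*Proof of Theorem 9.* For item 1, minimize the maximum or the prior average of $|N(\mu)|$ subject to (1). This program has $O(m^2|\mathcal A|)$ variables and $O(m^3+m^2|\mathcal A|)$ constraints, and its coefficients are needed only up to a factor of 2. By Theorem 3(a), its value is at most a constant times the optimum. Apply Theorem 3(b) with $T(\mu)=|N(\mu)|$ and $k=1$. Since the class is finite, each round is an explicit run of Algorithm 1.

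For item 2 we use the result of [18]: for some $c'>0$, it is NP-hard to approximate the size of a minimum set cover of $u$ elements within a factor $c'\log u$. Given such a set system, let the queries be the sets. In instance $\mu^0$ every outcome is 0. For each element $e$, in instance $\mu^e$ a set returns 1 if it contains $e$ and 0 otherwise. The answer is whether the instance is $\mu^0$. Put $\delta=1/(16u)$, and for the average objective put the prior on $\mu^0$.

If the minimum cover has size $z$, then $z$ queries suffice. Conversely, run a $\delta$-correct algorithm on $\mu^0$. The event that it answers "$\mu^0$" without querying a set containing $e$ has the same probability under $\mu^e$, hence probability at most $\delta$. So the queried sets form a cover with probability at least $1-(u+1)\delta\ge7/8$. The optimum therefore lies between $7z/8$ and $z$, and $m=u+1$.

For item 3, let the instances be the $m=2^b$ strings of $b$ bits, each being its own answer. Let the queries be all parities, observed without noise. Two strings differ on half of the parities, so the uniform plan of size 2 is feasible. For a fixed seed, an algorithm can output at most $2^{b-2}$ different answers within $b-2$ queries. On a uniformly random instance, a $\delta$-correct algorithm thus makes more than $b-2$ queries with probability at least $3/4-\delta$. □

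## D Convex and Parametric Structures

*Proof of Theorem 10.* Consider the plan that assigns $32/p_{x^*y}^2$ to each pair $\{x^*,y\}$ and zero to all other pairs. We show that it is $(1/16)$-feasible, so here $s=1/4$. Let $\mu,\mu',\lambda$ have winners $x,x',y$, where $y\ne x$. We use item 3 of Lemma 12 in both cases below.

If $x'\ne x$, let $p=p_{xx'}(\mu)>0$ and $p'=p_{x'x}(\mu')>0$. The pair $\{x,x'\}$ contributes to (1) at least
$$\frac{32}{\max\{p,p'\}^2}\cdot\frac{(p+p')^2}8\ge1.$$
If $x'=x$, let $p=p_{xy}(\mu)>0$ and $p'=p_{xy}(\mu')>0$. As $p_{xy}(\lambda)<0$, the pair $\{x,y\}$ contributes at least
$$\frac{32}{\max\{p,p'\}^2}\left(\frac{(p-p')^2}8+\frac{p^2}{16}\right)\ge1,$$
because $\max\{p,p'\}^2\le2p^2+2(p-p')^2$.

The target $32H_{\rm cw}$ is convex on the instances with a given winner, so it has $K$ cells. Apply Theorem 3(b) with $k=\log_{16}(1/\delta)$. □

*Proof of Theorem 11.* We modify round $j$ in the proof of Theorem 3(b), with $k=1$ and $B=2^j$. Take the cover at a scale $\eta$ chosen below, and split its sets according to the best arm. Replace each piece by its convex hull, labelled with the best arm of the piece. Let $\mathcal M^+$ be the union of these cells. Let $S^+$ be the union of those whose piece meets $\{T\le B\}$.

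Every $\nu\in\mathcal M^+$ is within $\eta$, in every mean, of some $\nu^\circ\in\mathcal M$ with the same best arm. For $\nu\in S^+$ we choose $\nu^\circ$ with $T(\nu^\circ)\le B$. By item 4 of Lemma 12, for a universal $C\ge1$,
$$h(\mu^\circ_a,\mu'^\circ_a)+h_s(\mu^\circ_a,\lambda^\circ_a)\le C\big(h(\mu_a,\mu'_a)+h_s(\mu_a,\lambda_a)+\eta^2\big).$$
Choose $\eta^2=1/(2CB)$. Constraint (1) for $(\mu^\circ,\mu'^\circ,\lambda^\circ)$ then shows that the plan $\nu\mapsto2C\,N(\nu^\circ)$ is $\delta$-feasible on $S^+$ within $\mathcal M^+$. Its size there is at most $2CB$.

Lemma 6 now applies with $\log m=O(d(j+1)+\log K)$. Its guarantees carry over to $\mathcal M\subseteq\mathcal M^+$ and $\{T\le B\}\subseteq S^+$. Summing over the rounds as in the proof of Theorem 3(b) gives the claim. □
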